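# When the mean–variance curve of spike counts determines the recovery function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refractoriness shapes the relation between the mean and the variance of a neuron's spike count. This relation has been used to fit a refractory period, but it is not clear how much more it reveals, since neither the spike times nor the input to the cell are observed. Here we answer this question for a stationary renewal neuron whose spike rate is an unknown drive multiplied by a fixed, bounded recovery function, with a dead time shorter than the bin. We prove that any arc of the mean–variance curve, at a single bin width, determines the whole recovery function among those that reach one in finite time or approach it through a series of real exponentials. The reason is that the hidden drive is the uniformizing coordinate of the Riemann surface of the curve. In the same class, a weighted Poisson model with rate-independent weights is exact for just one family of step functions. The assumption on the tail cannot be replaced by exponential decay. For every dead time between half a bin and one bin, we construct a continuum of monotone recovery functions, with arbitrarily fast exponential tails, that have the same count distribution at every mean.

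## I. Introduction

The variability of a sensory neuron is often summarized by plotting the variance of its spike count against the mean, with one point per time bin of a repeated stimulus. In the retina these points fall below the Poisson line. A standard explanation writes the instantaneous spike rate as the product of a drive, set by the stimulus, and a recovery function of the time since the last spike [1].

Ferrari, Deny, Marre and Mora [2] studied the counts of this model. They fitted an absolute refractory period to the mean–variance curve of ganglion cells. For a general recovery function they obtained a second-order expansion, in which only two integrals of that function appear. The expansion led them to an Effective model, a weighted Poisson distribution with two parameters that do not depend on the rate. It leaves open whether the rest of the recovery function is lost in binning, or only in the approximation.

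Existing results do not settle this. Exact formulas give the mean and variance for a prescribed dead-time mechanism [3,4]. For integrate-and-fire neurons of known type, the rate and the interval variability determine two input parameters [5]. Unknown hazard functions can be identified when the intervals themselves are observed [1,6]. A natural exponential family is determined by its mean–variance relation [7], because its parameter can be recovered by integrating $d\theta=d\lambda/V$. We will see that refractory counts almost never form such a family.

Here we show that the curve determines the recovery function, provided that the dead time is shorter than the bin and the tail of the recovery is regular in the sense of Sec. II. This covers every bounded, drive-independent recovery that is complete in finite time, with no smoothness or monotonicity requirement. We then find all neurons in this class for which rate-independent weights are exact. Finally, we show that uniqueness can fail without the condition on the tail. To our knowledge, no identification result for an unknown recovery function was previously available from these data.

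## II. Mean–variance curve of a refractory neuron

We measure time in units of the bin width. At time $u$ after its last spike, the neuron fires at rate $r\alpha(u)$, where $r>0$ is the drive. The *recovery function* $\alpha$ is measurable, does not depend on $r$, and satisfies
$$0\le\alpha\le B,\qquad \int_0^\infty|1-\alpha(u)|\,du<\infty$$
for some constant $B$. Values above one are allowed, so the cell may burst. We identify functions that agree almost everywhere.

Let $A(u)=\int_0^u\alpha$. The dead time is $\tau=\sup\{u:A(u)=0\}$. The inter-spike intervals are independent, with survival function, density and mean
$$S_r(u)=e^{-rA(u)},\qquad \rho_r=r\alpha S_r,\qquad \mu(r)=\int_0^\infty e^{-rA(u)}du. \tag{1}$$

As in [2], the process is in equilibrium, and $n$ is the number of spikes in one bin. The standard renewal formulas [8] give its mean $\lambda$ and variance $V$:
$$\lambda=\frac1{\mu(r)},\qquad V=\lambda\,[1+K(r)-\lambda],\qquad K(r)=2\int_0^1(1-t)\sum_{k\ge1}\rho_r^{\star k}(t)\,dt, \tag{2}$$
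where $\star$ denotes convolution. The function $\mu$ decreases from $\infty$ to $\tau$, with $\mu'<0$. Eliminating $r$ therefore gives the *mean–variance curve* $V_\alpha(\lambda)$, defined for $0<\lambda<1/\tau$.

If $\tau\ge1$, the count is binary and $V_\alpha=\lambda(1-\lambda)$ whatever the later recovery. We must therefore assume $\tau<1$.

We call $\alpha$ *regular* if, for every $\kappa>0$, it has an expansion
$$1-\alpha(u)=\sum_j c_j u^{m_j}e^{-\kappa_j u}+O(e^{-\kappa u}),\qquad u\to\infty. \tag{3}$$
Here the sum is finite and may be empty, the $m_j$ are nonnegative integers, and the $\kappa_j$ are positive real numbers. Any recovery that is complete after a finite time, as assumed in [2], is regular. So are exponential and logistic recovery, and the exponential of a finite sum of decaying exponentials. Condition (3) places no restriction on $\alpha$ over any bounded interval.

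## III. The curve determines a regular recovery function

If the drive were observed, the mean alone would suffice. Indeed, $\mu$ is the Laplace transform of the measure with distribution function $x\mapsto\max\{u:A(u)\le x\}$. Hence $\mu$ determines $A$, and so $\alpha$. The difficulty is that two neurons could trace the same curve with drives related by an unknown nonlinear map. Our main result excludes this.

**Theorem 1.** *Let $\alpha$ and $\tilde\alpha$ be regular recovery functions, and let $\alpha$ have dead time $\tau<1$. If $V_\alpha=V_{\tilde\alpha}$ on a nonempty open interval of means, then $\alpha=\tilde\alpha$.*

The curve thus fixes the recovery both at lags much shorter than the bin and at lags longer than it. It also fixes the drive that produced each of its points.

To find the drive, we use Eq. (2) to rewrite the curve as
$$K=\Phi(\mu),\qquad \Phi(x)=xV_\alpha(1/x)+1/x-1. \tag{4}$$
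The function $\Phi$ is real analytic. Its complete analytic continuation defines a Riemann surface $X$, on which the argument and the value of $\Phi$ become meromorphic functions $M$ and $L$ (see Methods). Let $X'$ be $X$ with the poles of $L$ removed. These objects depend only on an arc of the curve.

**Proposition 2.** *Let $\alpha$ be regular, with $\tau<1$. The map sending $r>0$ to the germ of $\Phi$ at $\mu(r)$ extends to a biholomorphic map $h:\mathbb C\to X'$. The function $M\circ h$ extends $\mu$. Its poles lie in $(-\infty,0]$, and it has a simple pole of residue one at $0$.*

*Proof of Theorem 1.* On the common arc $\Phi$ is positive, so $\tilde K$ is not zero and $\tilde\tau<1$. Proposition 2 applies to both neurons, with the same $X'$. The map $\tilde h^{-1}\circ h$ is an automorphism of $\mathbb C$, so it has the form $ar+b$, and
$$\tilde\mu(ar+b)=\mu(r).$$
On a real interval this map equals the increasing function $\tilde\mu^{-1}\circ\mu$. Hence $a>0$ and $b$ is real. Comparing the rightmost poles gives $b=0$, and comparing their residues gives $a=1$. Thus $\mu=\tilde\mu$ and $\alpha=\tilde\alpha$. ∎

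In [2] a single number is fitted to the curve by least squares. Theorem 1 implies that the same procedure can be applied to the whole function.

**Corollary 3.** *Fix $B\ge1$, $U>0$ and a closed interval $I\subset(0,1/U)$ of positive length. Let $\mathcal C$ be the set of recovery functions bounded by $B$ and equal to one after time $U$. Suppose that $\alpha,\alpha_k\in\mathcal C$, that $\alpha$ has dead time $\tau<1$, and that $V_{\alpha_k}\to V_\alpha$ in $L^2(I)$. Then $A_k\to A$ uniformly. If the recovery functions are nondecreasing, then $\alpha_k(u)\to\alpha(u)$ at every continuity point $u>0$ of $\alpha$.*

By the triangle inequality, least-squares fitting over $\mathcal C$ is therefore consistent whenever the measured curve converges to $V_\alpha$ in $L^2(I)$.

## IV. When rate-independent weights are exact

A *weighted Poisson model* is a family
$$P(n\,|\,z)=\frac{w_nz^n}{n!\,Z(z)},\qquad Z(z)=\sum_{n\ge0}\frac{w_nz^n}{n!},\qquad z=e^\theta>0. \tag{5}$$
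We assume that the weights are nonnegative, that at least two are positive, and that $Z$ is entire. Replacing $w_n$ by $ca^nw_n$, with $a,c>0$, gives the same family.

The Effective and Second-Order models of [2] have $w_n=e^{-\gamma n^2-\delta n^3}$. The Conway–Maxwell–Poisson model [9] has $w_n=(n!)^{1-\eta}$ with $\eta>0$, and the Generalized Count model [10] leaves the weights free. For a dead time, the weights do not depend on the rate up to second order [2]. One may ask whether some recovery function makes this property exact.

**Theorem 4.** *Let $\alpha$ be regular, with $\tau<1$. The curve $V_\alpha$ agrees on a nonempty open interval with the mean–variance curve of a weighted Poisson model if and only if, for some $\beta>0$,*
$$\alpha(u)=\beta\ \ (u<1),\qquad \alpha(u)=1\ \ (u>1). \tag{6}$$
*In that case the model is the one with $w_0=1$ and $w_n=\beta^{n-1}$ for $n\ge1$, and it gives the count distribution exactly at every drive.*

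The only non-Poisson case is a step that lasts exactly one bin. Consequently, no non-Poisson Effective, Second-Order or Conway–Maxwell–Poisson model shares an arc of its curve with any neuron in this class. If $0<\tau<1$, no choice of weights does.

## V. Distinct neurons with the same count statistics

One might expect any sufficiently fast exponential recovery to be enough for Theorem 1. This is false, even if the full distribution $P(n\,|\,\lambda)$ is known.

**Theorem 5.** *Let $1/2\le\tau<1$ and $\kappa>0$. There is a continuum of distinct nondecreasing recovery functions, each with dead time $\tau$ and with $0\le1-\alpha(u)=O(e^{-\kappa u})$, that have the same count distribution at every mean $0<\lambda<1/\tau$.*

By Theorem 1, at most one member of such a family is regular. The construction, given in Appendix B, changes the recovery function together with a nonlinear relabelling of the drive, so that the two changes cancel. This range of dead times occurs in practice: the OFF cells of [2] have a fitted dead time of 8.8 ms in bins of 16.7 ms.

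## Discussion

For a regular neuron whose dead time is shorter than the bin, the exact mean–variance curve retains the entire recovery function. The reduction to two numbers in [2] comes from truncating an expansion. Theorem 4 shows that the resulting model cannot be made exact by adjusting its weights, apart from the family (6). It says nothing against the accuracy of that model as an approximation.

The variance is not the only statistic with this property. In equilibrium,
$$2\left[1-\frac{1-P(0\,|\,\lambda)}{\lambda}\right]=2\int_0^1(1-S_r),$$
which is the term $k=1$ of $K$. It has all the properties in Lemma 6(a) below, and the proof of Theorem 1 uses nothing else about $K$. Theorem 1 therefore also holds for the probability of an empty bin as a function of the mean.

Our results concern identifiability. The proof uses analytic continuation and gives no rate in Corollary 3, so fine details of $\alpha$ may require very large datasets. We have also assumed equilibrium within each bin, and a recovery function independent of the drive. We do not know whether regularity can be dropped when $\tau<1/2$.

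## Methods

**Continuation to complex drives.**

**Lemma 6.** *Let $\alpha$ be regular, with $\tau<1$.*

*(a) $K$ extends to an entire function with $|K(r)|\le B|r|e^{2B|r|}$. For $r>0$ we have $0<K(r)\le Br$, and $\liminf_{r\to+\infty}K(r)>0$.*

*(b) $\mu$ extends to a meromorphic function on $\mathbb C$. Its poles lie in $(-\infty,0]$, and $0$ is a simple pole of residue one. In each half-plane $\operatorname{Re}r\ge-\kappa$, it is bounded by a power of $|r|$ for large $|r|$.*

*(c) For $r>0$ we have $\mu(r)-\tau\ge1/(Br)$, and $\mu(r)\to\tau$ as $r\to+\infty$.*

*Proof.* (a) For complex $r$ we have $|\rho_r(t)|\le B|r|e^{B|r|t}$, so
$$|\rho_r^{\star k}(t)|\le (B|r|)^k e^{B|r|t}\frac{t^{k-1}}{(k-1)!}. \tag{7}$$
Summing over $k$ shows that $K$ is entire and gives the bound on $|K|$.

For $r>0$, put $m=\sum_k\rho_r^{\star k}$. Then $m=\rho_r+\rho_r\star m$ and $S_r+S_r\star m=1$. Since $\rho_r\le BrS_r$, we get $m\le Br$ and $K\le Br$. The term $k=1$ gives $K\ge2\int_0^1(1-e^{-rA})$. This lower bound is positive and increasing in $r$, because $\tau<1$.

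(b) Put $D(u)=\int_u^\infty(1-\alpha)$ and $f=D(0)$. Then $A(u)=u-f+D(u)$, and
$$\mu(r)=e^{rf}\int_0^\infty e^{-ru}e^{-rD(u)}du .$$
By Eq. (3), $|D(u)|\le Ce^{-\eta u}$ for some $\eta>0$. Moreover, every power $D^k$ with $k\ge1$ has expansions of the form (3).

Fix $\kappa$, choose $N>(\kappa+2)/\eta$, and work in the strip $-\kappa-1<\operatorname{Re}r<2$. There $\operatorname{Re}(rD)$ is bounded, so Taylor's formula gives
$$e^{-rD(u)}=\sum_{k<N}\frac{(-rD(u))^k}{k!}+O\big(|r|^Ne^{-(\kappa+2)u}\big).$$
The remainder contributes to $\mu$ a holomorphic function of size $O(|r|^N)$. The term $k=0$ contributes $e^{rf}/r$. For $k\ge1$, the Laplace transform of $D^k$ continues to the strip as a rational function with negative real poles plus a bounded holomorphic function. Finally, $|\mu(r)|\le\mu(1)$ for $\operatorname{Re}r\ge1$.

(c) The inequality follows from $A(u)\le B(u-\tau)$ for $u\ge\tau$. The limit follows by dominated convergence. ∎

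The key consequence is that $\mu$ and $K$ have no common inner factor. It is proved in Appendix A.

**Lemma 7.** *Let $\alpha$ be regular, with $\tau<1$. Suppose that $\mu=F\circ H$ and $K=G\circ H$, where $G$ and $H$ are entire and $F$ is meromorphic on $\mathbb C$. Then $H$ is a polynomial of degree one.*

**Riemann surface of the curve.** Factoring two functions through the surface of the relation between them is a classical device; see [11] for algebraic relations and [12] for common factors of entire functions. We use the *analytic configuration* of Weierstrass [13]. Consider all convergent expansions
$$M=x_0+t^k\ \text{ or }\ M=t^{-k},\qquad L=\sum_{j\ge j_0}c_jt^j,$$
in which $k\ge1$ and the indices $j$ with $c_j\ne0$ have greatest common divisor one. Expansions related by multiplying $t$ by a $k$th root of unity are identified. They form a Hausdorff complex manifold of dimension one, with local coordinate $t$, on which $M$ and $L$ are meromorphic. The surface $X$ is the connected component containing the germs of $\Phi$.

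It has the following lifting property. Suppose that $p,q$ are meromorphic on $\mathbb C$, that $p$ is nonconstant, and that $q=\Phi(p)$ on a real interval. Then there is a holomorphic map $\mathbb C\to X$ that pulls $(M,L)$ back to $(p,q)$ and sends each $z$ in the interval to the germ of $\Phi$ at $p(z)$.

To see this, choose near any point a coordinate $t$ in which $p=x_0+t^k$ or $p=t^{-k}$, and expand $q$ in $t$. If $e$ is the greatest common divisor of the exponents that occur, the two expansions in $t^e$ define a point of the manifold. In local coordinates the resulting map is $t\mapsto t^e$, so it is holomorphic. Its image lies in $X$ because $\mathbb C$ is connected.

*Proof of Proposition 2.* Lift $(\mu,K)$ to a nonconstant map $h:\mathbb C\to X$. Since $K$ is entire, the image lies in $X'$. The surface $X'$ is connected, and it is not compact, since it carries the nonconstant holomorphic function $L$.

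By the uniformization theorem, its universal cover is the disc or the plane. Write $h=\pi\circ H$, where $\pi$ is the covering map. Liouville's theorem excludes the disc. Lemma 7, applied with $F=M\circ\pi$ and $G=L\circ\pi$, shows that $H$ has degree one. Hence $h$ is itself a universal covering.

Its deck transformations are translations that preserve $\mu$. A nonzero period $\omega$ would make both $\omega$ and $-\omega$ poles of $\mu$, contrary to Lemma 6(b). So $h$ is biholomorphic. The statements about the poles are part of Lemma 6(b). ∎

**Convergence of the least-squares fit.** We prove Corollary 3. The functions $A_k$ are $B$-Lipschitz and have slope one after $U$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly to the integral $A_*$ of some $\alpha_*\in\mathcal C$.

Along this subsequence $\mu_k\to\mu_*$ pointwise. These functions are strictly decreasing, and their ranges contain $(U,\infty)$. Thus, for each $\lambda\in I$, the drives $\mu_k^{-1}(1/\lambda)$ converge to $\mu_*^{-1}(1/\lambda)$, and the corresponding interval distributions converge weakly. Each term of $K$ in Eq. (2) then converges, and Eq. (7) dominates the sum. Hence $V_{\alpha_k}\to V_{\alpha_*}$ pointwise on $I$.

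Fatou's lemma and continuity give $V_{\alpha_*}=V_\alpha$ on $I$, so $A_*=A$ by Theorem 1. For the last assertion, recall that when convex functions converge, their derivatives converge wherever the limit is differentiable. ∎

**Classification of exact weighted Poisson models.** We prove Theorem 4. For the recovery function (6), the first spike of the bin has density $e^{-\beta rt}/\mu$ on $[0,1]$. Later spikes in the bin form a Poisson process of rate $\beta r$. Integrating over the first spike gives
$$P(0)=\frac{e^{-\beta r}}{r\mu},\qquad P(n)=P(0)\,\frac{\beta^{n-1}r^n}{n!}\quad(n\ge1),$$
which proves sufficiency.

Conversely, suppose that the curves agree on an interval. The model (5) has mean $zZ'/Z$ and second factorial moment $z^2Z''/Z$. So $p=Z/(zZ')$ and $q=zZ''/Z'$ satisfy $q=\Phi(p)$ on an interval, and they lift to a map $\mathbb C\to X$.

The function $h^{-1}$ extends meromorphically to $X$, since an injective holomorphic function cannot have an essential singularity. Composing it with this lift gives a nonconstant meromorphic function $r(z)$ on $\mathbb C$. It is finite wherever $q$ is finite, and there
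$$\frac{Z}{zZ'}=\mu(r(z)),\qquad \frac{zZ''}{Z'}=K(r(z)). \tag{8}$$
On the original interval, $r(z)$ is positive and increasing.

We first determine the form of $r(z)$. Regard $\lambda$ and $V$ as meromorphic functions of $r$ through Eq. (2), and put $s(\theta)=r(e^\theta)$. The model satisfies $d\lambda/d\theta=V$. By analytic continuation, away from the poles of $s$,
$$s'=\Xi(s),\qquad \Xi(r)=V(r)/\lambda'(r).$$
The function $\Xi$ is holomorphic at each finite value taken by $s$, because $s'$ is finite there. By uniqueness for differential equations, $s(\theta_1)=s(\theta_2)\ne\infty$ implies that $\theta_1-\theta_2$ is a period of $s$.

Thus $s$ is injective modulo its group of periods; the open mapping theorem extends this to the poles. This group is discrete and contains $2\pi i$. It cannot have rank two, as there is no elliptic function of order one. It is therefore $(2\pi i/d)\mathbb Z$ for an integer $d\ge1$. So $r$ is an injective meromorphic function of $z^d\in\mathbb C\setminus\{0\}$, that is, a Möbius function of $z^d$. It is real on an interval, hence on the whole real axis.

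For $z>0$, both left sides in Eq. (8) are finite, so $r(z)$ is finite and nonzero. It is therefore positive and increasing on $(0,\infty)$. If its limit at either end were a number $r_*\in(0,\infty)$, then $s'$ would tend to zero, giving $V(r_*)=0$. This is impossible, because the neuron has $P(0)>0$ and $\lambda>0$. Hence $r(z)=az^d$ with $a>0$, and we rescale $z$ to make $a=1$.

Now $Z''/Z'=K(z^d)/z$ is entire, so $Z'$ has no zeros. Then $Z/(zZ')$ has at most a simple pole at $0$, which forces $d=1$. Since $K(z)\le Bz$ for $z>0$ and the weights are nonnegative,
$$|Z'(z)|\le Z'(|z|)\le w_1e^{B|z|}.$$
Hadamard's theorem gives $Z'=w_1e^{\beta z}$, where $\beta=K(1)>0$. By Eq. (8),
$$\mu(r)=\frac{1-e^{-\beta r}}{\beta r}+\frac{w_0}{w_1}\,\frac{e^{-\beta r}}{r}.$$
The residue at $0$ gives $w_0=w_1$. This is the function $\mu$ of the recovery (6), and $\mu$ determines $\alpha$. ∎

## Appendix A: Absence of a common inner factor

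Here we prove Lemma 7. The growth estimate that starts the proof is standard in the factorization theory of entire functions [14]. Write $\|H\|_R=\max_{|r|=R}|H(r)|$, and call $\limsup_{R\to\infty}R^{-1}\log\|H\|_R$ the *type* of $H$. We use two classical results.

- *Pólya* [15]. There is an absolute constant $c>0$ such that, for entire $G,H$ with $H(0)=0$, we have $\|G\circ H\|_R\ge\|G\|_{c\|H\|_{R/2}}$.
- *Lindelöf* [16, Theorem 2.10.1]. If a nonzero entire function has finite type, the sums $\sum_{0<|z_j|\le R}1/z_j$ over its zeros are bounded in $R$.

**Product form of $H$.** The functions $F,G,H$ are nonconstant. Since $\mu$ has a simple pole at $0$, we have $H'(0)\ne0$. After an affine change we may assume $H(0)=0$ and $H'(0)=1$. Then $F$ has a pole at $0$, and $G(0)=0$. Every zero of $H$ is a pole of $\mu$. Its other zeros are therefore negative numbers $-a_j$, listed with multiplicity so that $0<a_1\le a_2\le\dots$.

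Suppose that the Taylor coefficient $g_k$ of $G$ is nonzero, where $k\ge1$. Pólya's inequality, Cauchy's estimate and Lemma 6(a) give
$$|g_k|\,\big(c\|H\|_{R/2}\big)^k\le BRe^{2BR}.$$
So $H$ has type at most $4B/k$. In particular the type is finite, and it is zero unless $G$ is a polynomial.

Lindelöf's theorem gives $\sum_j1/a_j<\infty$. By Hadamard's theorem,
$$H(r)=e^{br}H_0(r),\qquad H_0(r)=r\prod_j\Big(1+\frac r{a_j}\Big),$$
for some $b\in\mathbb C$. The function $H_0$ has type zero, and $H_0(r)\ge r$ for $r>0$.

**The exponential factor is absent.** Suppose that $b\ne0$. If $H$ had type zero, the Nevanlinna characteristic $T$ would satisfy
$$|b|R/\pi=T(R,e^{br})\le T(R,H)+T(R,H_0)+O(1)=o(R),$$
which is false. So $G$ is a polynomial.

If $\operatorname{Re}b<0$, then $H(r)\to0$ and $K(r)\to0$ as $r\to+\infty$, contrary to Lemma 6(a).

If $\operatorname{Re}b\ge0$, then $|H(r)|\ge r$ for $r>0$, and the bound $K\le Br$ forces $G(w)=g_1w$. Then $g_1e^{br}=K(r)/H_0(r)$ lies in $(0,B]$ for all $r>0$. This makes $b$ real and nonpositive, so $b=0$, again a contradiction. Hence $H=H_0$.

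**The product is empty.** Suppose that $-a_1$ is a zero, of multiplicity $\ell$. We show that $H$ maps the half-plane $\operatorname{Re}r\ge-a_1$ onto $\mathbb C$.

Let $H_J$ be the polynomial obtained by keeping the factors with $j\le J$, where $J\ge\ell$. If the product is finite, take $H_J=H$. For $\operatorname{Re}r\ge-a_1$ and $|r|\ge2a_1$,
$$|H_J(r)|\ge c_0|r|,\qquad c_0=\prod_{j>\ell}\Big(1-\frac{a_1}{a_j}\Big)>0. \tag{A1}$$
By Rolle's theorem, $H_J'$ has a zero in $(-a_1,0)$. For any $w\in\mathbb C$, the Gauss–Lucas theorem places this zero in the convex hull of the roots of $H_J-w$. One of these roots therefore has real part greater than $-a_1$. By Eq. (A1), its modulus is at most $\max(2a_1,|w|/c_0)$. Taking a limit point as $J$ grows, we obtain $r_w$ with
$$H(r_w)=w,\qquad \operatorname{Re}r_w\ge-a_1,\qquad |r_w|\le\max(2a_1,|w|/c_0).$$

As $w\to\infty$, also $r_w\to\infty$. By Lemma 6(b), $F(w)=\mu(r_w)$ is bounded by a power of $|w|$ for all large $|w|$. Thus $F$ is meromorphic at infinity.

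On the positive axis, $H(r)\ge r^2/a_1$ and $F(H(r))\to\tau$. It follows that $F(w)=\tau+O(1/w)$, and so $\mu(r)-\tau=O(r^{-2})$. This contradicts Lemma 6(c). Hence $H(r)=r$. ∎

## Appendix B: Construction of indistinguishable neurons

Here we prove Theorem 5. The construction moves a critical value of an entire function by a quasiconformal change of variable, a technique familiar from holomorphic dynamics [17].

**Reduction to two Laplace transforms.** Since $\tau\ge1/2$, a bin contains at most two spikes almost surely. The mean and variance then determine the count distribution, and only the term $k=1$ of $K$ survives.

Call a bounded decreasing function $b$ on $[0,\infty)$ *admissible* if $\int_0^1b=1-\tau$ and $b$ converges exponentially to a limit $b_\infty>0$. For $u\ge\tau$, define $x(u)$ and $\alpha$ by
$$u=\tau+\int_0^{x(u)}b,\qquad \alpha(u)=\frac{b_\infty}{b(x(u))},$$
and put $\alpha=0$ before $\tau$. This is a nondecreasing recovery function with dead time $\tau$. We have $A(u)=b_\infty x(u)$ and $x(1)=1$, so $\alpha$ determines $b$.

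In the variable $s=b_\infty r$, Eqs. (1) and (2) become
$$\mu=\tau+\phi(s)+\chi(s),\qquad K=2\,[1-\tau-\phi(s)],$$
where
$$\phi(s)=\int_0^1b(x)e^{-sx}dx,\qquad \chi(s)=\int_1^\infty b(x)e^{-sx}dx .$$
Two admissible functions $b$ and $\tilde b$ therefore give the same curve if
$$\tilde\phi=\phi\circ\psi,\qquad \tilde\chi=\chi\circ\psi \tag{B1}$$
for some increasing bijection $\psi$ of $(0,\infty)$.

**The reference neuron.** The function $e^\zeta-1-\zeta$ has a nonreal zero. Otherwise its only zero would be the double zero at $0$, and Hadamard's theorem would make it equal to $\zeta^2e^{c\zeta}/2$, contrary to its behavior at $-\infty$. Fix such a zero $\zeta$, put $p=|\zeta|+3$, and take
$$b(x)=b_0e^{-px}\quad(x\le1),\qquad b(x)=\sigma(1+e^{1-x})\quad(x>1).$$
Here $b_0$ is fixed by $\int_0^1b=1-\tau$, and $0<\sigma<\min(b_0e^{-p}/2,\,1/\kappa)$. This function is admissible, with a downward jump at $1$, and
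$$\phi(s)=b_0\frac{1-e^{-s-p}}{s+p},\qquad \chi(s)=\sigma e^{-s}\Big(\frac1s+\frac1{s+1}\Big).$$
The derivative $\phi'$ vanishes at the nonreal point $s_0=\zeta-p$, which has $\operatorname{Re}s_0\le-3$.

**Deformation of the drive.** Let $E$ be the union of a small closed disc centered at $s_0$ and its mirror image in the real axis. Choose it to lie in $\operatorname{Re}s<-2$, to avoid the real axis, and to contain no zeros of $\phi'$ other than $s_0$ and $\bar s_0$. Let $\xi$ be a smooth real function with compact support in the interior of $E$, equal to one near $s_0$, and satisfying $\xi(\bar s)=\xi(s)$.

For small real $\epsilon$, put $\phi_\epsilon=\phi+\epsilon\xi$. Then $\bar\partial\phi_\epsilon=\nu\,\partial\phi_\epsilon$, where
$$\nu=\frac{\epsilon\,\bar\partial\xi}{\phi'+\epsilon\,\partial\xi},$$
and $\nu=0$ where $\xi$ is locally constant. The coefficient $\nu$ is smooth and uniformly $O(\epsilon)$.

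We use the normal solution of the Beltrami equation [18, Chapter V]. For small $\nu$ with fixed compact support, there is a unique quasiconformal homeomorphism $q$ of $\mathbb C$ with $\bar\partial q=\nu\,\partial q$, $q(0)=0$ and $q(s)-s$ bounded. It satisfies $\sup|q(s)-s|=O(\|\nu\|_\infty)$. The last estimate follows by applying Hölder's inequality to the Cauchy integral of $\bar\partial q$, whose $L^3$ norm is $O(\|\nu\|_\infty)$. Moreover, every smooth solution of the same equation is an entire function of $q$ [19, Theorem 5.5.1].

Set $\psi=q^{-1}$ and $\tilde\phi=\phi_\epsilon\circ\psi$. Then $\tilde\phi$ is entire, and $\Delta(s)=\psi(s)-s$ is uniformly $O(\epsilon)$. For small $\epsilon$, $q$ maps the support of $\xi$ into the interior of $E$. So $\psi$ is holomorphic, and $\tilde\phi=\phi\circ\psi$, outside $E$ and near its boundary. By uniqueness, $q$ commutes with complex conjugation. Hence $\psi$ restricts to an increasing bijection of $\mathbb R$ that fixes $0$.

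**Inversion of the transforms.** Outside $E$ we can write
$$\tilde\phi=F_1-e^{-s}F_2,\qquad \chi\circ\psi=e^{-s}F_3,$$
with
$$F_1=\frac{b_0}{\psi+p},\qquad F_2=e^{-p-\Delta}F_1,\qquad F_3=\sigma e^{-\Delta}\Big(\frac1\psi+\frac1{\psi+1}\Big).$$
For a fixed large $R$, these three functions are holomorphic on $|s|\ge R$ and vanish at infinity. By Cauchy's formula, for $\operatorname{Re}s>R$ they are the Laplace transforms of the real functions
$$f_j(x)=\frac1{2\pi i}\oint_{|s|=R}F_j(s)e^{sx}ds .$$
Since $\tilde\phi$ is entire, $\oint\tilde\phi(s)e^{sx}ds=0$. This says that $f_1(x)=f_2(x-1)$ for all $x$. Therefore
$$\int_0^1f_1(x)e^{-sx}dx=F_1(s)-e^{-s}F_2(s)=\tilde\phi(s)$$
for large $s$. The two outer expressions are entire, so they agree for all $s$.

Define $\tilde b(x)=f_1(x)$ for $x\le1$ and $\tilde b(x)=f_3(x-1)$ for $x>1$. Its transforms satisfy Eq. (B1) for large $s$. Once $\tilde b$ is known to be bounded, they do so for all $s>0$ by analyticity.

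**Admissibility.** First, $\int_0^1\tilde b=\tilde\phi(0)=\phi(0)=1-\tau$. On the circle $|s|=R$ we have $F_1=b_0/(s+p)+O(\epsilon)$. So on $[0,1]$ the function $\tilde b$ and its derivative differ by $O(\epsilon)$ from $b_0e^{-px}$ and its derivative. Thus $\tilde b$ is positive and decreasing there.

Outside $E$, the function $F_3$ has only two poles, both simple, at $0$ and at $-\eta=q(-1)$. Hence
$$f_3(y)=c_0+c_1e^{-\eta y}+\frac1{2\pi i}\oint_{\partial E}F_3(s)e^{sy}ds,$$
where $\eta=1+O(\epsilon)$ and $c_0,c_1=\sigma+O(\epsilon)$. On $\partial E$, $F_3$ differs by $O(\epsilon)$ from $\sigma/s+\sigma/(s+1)$, which is holomorphic on $E$. The last integral and its derivative are therefore $O(\epsilon e^{-2y})$, uniformly for $y\ge0$.

For small $\epsilon$, it follows that $f_3$ decreases exponentially to $c_0>0$. The jump of $\tilde b$ at $1$ is still downward, because $f_3(0)=2\sigma+O(\epsilon)$. So $\tilde b$ is admissible. Since $u=c_0x(u)+O(1)$, its recovery function satisfies $1-\tilde\alpha(u)=O(e^{-\eta u/c_0})$, and $\eta/c_0>\kappa$ for small $\epsilon$.

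**The neurons are distinct.** For small $\epsilon$, the map $\phi_\epsilon=\tilde\phi\circ q$ has positive Jacobian on $E$ except at $s_0$ and $\bar s_0$, where it is not locally injective. So $\tilde\phi$ has exactly one critical point in the disc of half the radius about $s_0$, namely $q(s_0)$. The corresponding critical value is $\phi(s_0)+\epsilon$. Since $\tilde\alpha$ determines $\tilde b$ and hence $\tilde\phi$, it determines $\epsilon$. Distinct small values of $\epsilon$ thus give distinct recovery functions, all with the same count distribution at every mean. ∎
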